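# On automatic calmness in MPECs and the convex lower-level problems that guarantee it

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 49J53, 90C31, 90C33, 90C46.

*Key words and phrases.* Mathematical programs with equilibrium constraints, bilevel programming, calmness, M-stationarity, polyhedrality.

**Abstract**

M-stationarity conditions for a mathematical program with equilibrium constraints (MPEC) are usually derived from the calmness of a perturbation mapping. This property is hard to verify when the data are nonlinear and the equilibria are not unique. We determine when it holds automatically for a follower who minimizes a convex $\mathscr C^2$ function $f$ plus a linear term over a fixed closed convex set $\Gamma$ with nonempty interior. Calmness holds at a state $\bar y$, for every affine dependence of the linear term on the control, if and only if two conditions are met near $\bar y$. First, the derivative of $f$ along $L=\ker\nabla^2f(\bar y)$ is constant on $\Gamma$. Second, in coordinates $(u,v)\in L^\perp\times L$, the set $\Gamma$ is given by $u\in D$, $Av+\rho(u)\le0$, with a constant matrix $A$, a closed convex set $D$ and finite convex functions $\rho_i$. No constraint qualification is imposed, and the KKT form of such a problem may fail to be calm at every multiplier. When all constraints are polyhedral, we prove that both forms are calm for a class of monotone equilibria consisting of an affine part and a composite strongly monotone Lipschitz part. With smooth data, both results give M-stationarity without a qualification condition. An application to electricity spot markets with transmission losses concludes the paper.

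## 1 Introduction

Since the work of Ye and Ye [14], necessary optimality conditions for *mathematical programs with equilibrium constraints* (MPECs) have commonly taken the form of M-stationarity conditions. We deal with the problem

$$
\underset{x,y}{\text{minimize}}\ \varphi(x,y)\quad\text{subject to}\quad 0\in F(x,y)+N_\Gamma(y),\quad x\in\omega, \tag{1}
$$

with a control $x$ in a closed set $\omega\subset\mathbb R^n$ and a state $y$ in a closed convex set $\Gamma\subset\mathbb R^m$. For smooth $\varphi$ and $F$, a local solution is M-stationary provided the perturbation mapping

$$
M(z):=\{(x,y)\mid x\in\omega,\ z\in F(x,y)+N_\Gamma(y)\} \tag{2}
$$

is calm there. This assumption refers to a solution which is not known in advance. One therefore looks for classes of problems in which it holds at every feasible point.

Three such classes are classical. In the first, $F$ is affine and both sets are polyhedral [9, 14]. In the second, $F$ is strongly monotone in $y$. In the third, $\omega=\mathbb R^n$ and $\nabla_xF$ is surjective. Adam, Henrion and Outrata [1] showed that the calmness of $M$ can be much less restrictive than its counterpart for the *enhanced* (KKT) form of (1). Motivated by electricity markets [6], they also combined the first class with the third: over a polyhedron with nonempty interior, $M$ is calm if an unconstrained control acts surjectively on one block of $F$, while the other block is affine and independent of the control [1, Theorem 5.1].

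Gfrerer and Ye [4] gave a pointbased criterion for nonlinear constraints; see also [5] and the survey [13]. Unless the linearized problem has only the trivial solution, it requires positive curvature of the Lagrangian in those directions, tangent to the strongly active constraints, which the control does not reach.

These results leave out a common situation. The follower's problem is nonlinear and strongly convex in some variables and linear in the others, and the leader changes only some of the costs. For a fixed control and a polyhedral $\Gamma$, the error bound of Luo and Tseng [7] applies; see [15] for a general treatment. That bound is not uniform in the control, however. If $F(x,y)=x$ and $\Gamma=[-1,1]$, then for $x\ne0$ the state $y=0$ has residual $|x|$ and distance $1$ from the equilibrium. To restore feasibility one has to move the control, and this in turn disturbs the nonlinear part of the problem.

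We show that calmness nevertheless holds in this situation, and we identify the smooth convex lower-level problems for which it is automatic. Let $F(x,y)=\nabla f(y)+Bx+c$ with a convex $\mathscr C^2$ function $f$, let $\operatorname{int}\Gamma\neq\emptyset$, and write $y=(u,v)$ with $v\in\ker\nabla^2f(\bar y)$. Theorem 4.1 states that $M$ is calm at the state $\bar y$ for all $B$ and $c$ exactly when, near $\bar y$,

$$
\nabla_vf\ \text{ is constant on }\Gamma\qquad\text{and}\qquad\Gamma=\{(u,v)\mid u\in D,\ Av+\rho(u)\le0\}
$$

for a closed convex set $D$ and finite convex functions $\rho_i$. Strongly convex problems and linear programs are the two extreme cases. Theorem 4.2 treats monotone equilibria which need not come from optimization, over polyhedra whose right-hand sides may depend affinely on the control. To our knowledge, both results are new.

Section 2 contains the definitions and tools. Section 3 proves the sufficient and the necessary conditions, which are assembled in Section 4. Applications follow in Section 5.

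We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball and $\operatorname{dist}$ for the distance. The normal cone $N_\Gamma$ is that of convex analysis, $N_\omega$ is the limiting normal cone, and $D^*$ is the limiting coderivative [11].

## 2 Problem setting and preliminaries

Throughout, $(\bar x,\bar y)\in M(0)$ and $F$ is Lipschitz near this point.

### 2.1 Background from variational analysis

**Definition 2.1** *A multifunction $S$ is calm at $(0,\bar\xi)\in\operatorname{gph}S$ if there is $\kappa>0$ such that $\operatorname{dist}(\xi,S(0))\le\kappa\|z\|$ for all $(z,\xi)\in\operatorname{gph}S$ near $(0,\bar\xi)$.*

A set is *polyhedral* if it is a finite union of convex polyhedra. A multifunction is polyhedral if its graph is.

**Theorem 2.1 ([9], Proposition 1)** *A polyhedral multifunction is calm at every point of its graph.*

**Theorem 2.2 ([8]; [12], Theorem 10.5)** *For each matrix $A$ there is a constant $\kappa_A$, independent of $c$, $b$ and $b'$, with the following property. If $v$ solves $\min\{\langle c,v\rangle\mid Av\le b\}$ and the program with right-hand side $b'$ is solvable, then the latter has a solution $v'$ with $\|v'-v\|\le\kappa_A\|b'-b\|$.*

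We also use Hoffman's lemma and the solvability of variational inequalities with a continuous mapping on a nonempty compact convex set [3]. Finally, if $T$ is maximal monotone and $\varepsilon>0$, then $(\varepsilon\,\mathrm{Id}+T)^{-1}$ is everywhere defined, single-valued and continuous by Minty's theorem [11, Chapter 12].

### 2.2 Problem setting

If $\Gamma=\{y\mid q(y)\le0\}$ with a smooth $q:\mathbb R^m\to\mathbb R^s$, the perturbation mapping of the enhanced form is

$$
\tilde M(z_1,z_2):=\{(x,y,\lambda)\mid x\in\omega,\ z_1=F(x,y)+\nabla q(y)^\top\lambda,\ z_2\in-q(y)+N_{\mathbb R^s_+}(\lambda)\}. \tag{3}
$$

The following result applies to either form.

**Theorem 2.3 ([14], Theorem 3.2)** *Let $\varphi$ and $F$ be continuously differentiable, let $(\bar x,\bar y)$ solve (1) locally, and let $M$ be calm at $(0,\bar x,\bar y)$. Then for some $\eta\in\mathbb R^m$,*

$$
\begin{aligned}
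0&\in\nabla_x\varphi(\bar x,\bar y)+\nabla_xF(\bar x,\bar y)^\top\eta+N_\omega(\bar x),\\
0&\in\nabla_y\varphi(\bar x,\bar y)+\nabla_yF(\bar x,\bar y)^\top\eta+D^*N_\Gamma(\bar y,-F(\bar x,\bar y))(\eta).
\end{aligned} \tag{4}
$$

A follower who minimizes the convex function $f(y)+\langle Bx+c,y\rangle$ over $\Gamma$ gives rise to

$$
F(x,y)=\nabla f(y)+Bx+c. \tag{5}
$$

The pair $(f,\Gamma)$ describes the follower, while $(B,c)$ describes the prices, tolls or bids set by the leader.

**Definition 2.2** *The pair $(f,\Gamma)$ is automatically calm at $\bar y\in\Gamma$ if the mapping $M$ given by (5) and $\omega=\mathbb R^n$ is calm at $(0,\bar x,\bar y)$ for all $n$, $B$, $c$ and $\bar x$ such that $(\bar x,\bar y)\in M(0)$.*

Given a subspace $L\subset\mathbb R^m$, we use orthonormal coordinates $y=(u,v)\in\mathbb R^k\times\mathbb R^{m-k}$ in which $L=\{0\}\times\mathbb R^{m-k}$. Vectors of $L$ are identified with their $v$-parts.

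**Definition 2.3** *The set $\Gamma$ is polyhedral along $L$ at $\bar y$ if it coincides near $\bar y$ with*

$$
\{(u,v)\mid u\in D,\ Av+\rho(u)\le0\}, \tag{6}
$$

*where $D\subset\mathbb R^k$ is closed and convex, $A$ is a matrix with rows $A_j$, and the components $\rho_j:\mathbb R^k\to\mathbb R$ are convex.*

Neither smoothness nor a constraint qualification is required in (6). For $L=\{0\}$ every closed convex set has this property. For $L=\mathbb R^m$ it means that $\Gamma$ is locally a polyhedron.

### 2.3 Auxiliary results

Representations of the form (6) will be obtained by separation.

**Lemma 2.1** *Assume that there are $K>0$ and finitely many $d_j\in L$ such that every $y\notin\Gamma$ near $\bar y$ is strictly separated from $\Gamma$ by a vector of the form $(a,0)$, or of the form $(a,d_j)$ with $\|a\|\le K$. Then $\Gamma$ is polyhedral along $L$ at $\bar y$.*

*Proof.* Let $h_\Gamma$ be the support function of $\Gamma$, so that strict separation by $y^*$ means $\langle y^*,y\rangle>h_\Gamma(y^*)$. Let $D$ be the closure of the projection of $\Gamma$ onto $\mathbb R^k$, and put

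$$
\rho_j(u):=\sup_{\|a\|\le K}\{\langle a,u\rangle-h_\Gamma(a,d_j)\}\le K\|u-\bar u\|-\langle d_j,\bar v\rangle .
$$

Discard the indices with $\rho_j\equiv-\infty$. The remaining functions are finite and convex. Every point of $\Gamma$ satisfies $u\in D$ and $\langle d_j,v\rangle+\rho_j(u)\le0$. A point separated by $(a,0)$ violates the first condition, and a point separated by $(a,d_j)$ violates the $j$-th inequality. □

For smooth inequalities, Definition 2.3 can be checked on the gradients.

**Proposition 2.1** *Let $\Gamma=\{y\mid q_i(y)\le0,\ i=1,\dots,s\}$ with convex $\mathscr C^1$ functions satisfying the Slater condition. Let $O_i$ be the set of $y\in\Gamma$ at which $q_i(y)=0$ and $N_\Gamma(y)$ is a ray. Then $\Gamma$ is polyhedral along $L$ at $\bar y$ if and only if $\nabla_vq_i(y)$ is a positive multiple of $\nabla_vq_i(\bar y)$ for all $i$ and all $y\in O_i$ near $\bar y$.*

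*Proof.* Only the constraints active at $\bar y$ matter. Their gradients do not vanish near $\bar y$, and $N_\Gamma(y)=\mathbb R_+\nabla q_i(y)$ on $O_i$.

Assume (6), with the inequalities for which $A_j=0$ included in $D$. Let $K$ be a Lipschitz constant of the $\rho_j$ near $\bar u$, and let $y\in O_i$ be near $\bar y$. If no inequality of (6) is active at $y$, then $\nabla_vq_i(y)=0$. If the $j$-th one is active, then $(a,A_j)\in N_\Gamma(y)$ for $a\in\partial\rho_j(u)$. Hence $\nabla q_i(y)$ belongs to one of the finitely many closed cones $\mathbb R^k\times\{0\}$ and $\mathbb R_+(K\mathbb B\times\{A_j\})$. For $y$ sufficiently close to $\bar y$, that cone also contains $\nabla q_i(\bar y)$. This gives the condition.

Conversely, assume the condition and fix $y^0\in\operatorname{int}\Gamma$. For $y\notin\Gamma$ let $y'$ be the boundary point on the segment $[y,y^0]$. Then $y'\to\bar y$ as $y\to\bar y$, and every unit normal $\nu$ at $y'$ satisfies $\langle\nu,y-y'\rangle>0$. The boundary of $\Gamma$ is locally the graph of a convex function, so the points with a unique unit normal are dense in it. Since $N_\Gamma$ has a closed graph, there are an index $i$ and points $y''\in O_i$ arbitrarily close to $y'$ such that $\nabla q_i(y'')$ strictly separates $y$ from $\Gamma$. This gradient either has the form $(a,0)$, or is a positive multiple of $(a,\nabla_vq_i(\bar y))$ with $a$ bounded independently of $y$. Lemma 2.1 applies. □

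The next lemma replaces Theorem 2.2 for monotone problems. Related results on the Lipschitz continuity of solutions to monotone affine variational inequalities are due to Robinson [10].

**Lemma 2.2** *Let $P:\mathbb R^m\rightrightarrows\mathbb R^m$ be maximal monotone and polyhedral, and put*

$$
R(w,r):=\{(u,v)\mid(w-u,r)\in P(u,v)\}.
$$

*There is $\kappa>0$ such that*

$$
R(w,r)\subset R(w',r)+\kappa\|w-w'\|\mathbb B\quad\text{for all }w,w',r.
$$

*Moreover, $\|u-u'\|\le\|w-w'\|$ whenever $(u,v)\in R(w,r)$ and $(u',v')\in R(w',r)$.*

*Proof.* The operator $T(u,v):=P(u,v)+(u,0)$ is maximal monotone and polyhedral, $R=T^{-1}$, and

$$
\langle y_1^*-y_2^*,y_1-y_2\rangle\ge\|u_1-u_2\|^2\quad\text{for }y_i^*\in T(y_i). \tag{7}
$$

This proves the last assertion.

Near any of its points, $\operatorname{gph}T$ coincides with a translate of a finite union of convex polyhedral cones. Let $T'$ be the operator with this union as its graph. Only finitely many operators $T'$ occur, and each satisfies (7). By the continuity of $(\varepsilon\,\mathrm{Id}+T)^{-1}$, the range of $\varepsilon\,\mathrm{Id}+T'$ contains a neighborhood of zero. Being a cone, it equals $\mathbb R^m$.

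Given $h\in\mathbb R^k$, choose $y_\varepsilon$ with $(h,0)-\varepsilon y_\varepsilon\in T'(y_\varepsilon)$. Since $0\in T'(0)$, inequality (7) gives

$$
\varepsilon\|y_\varepsilon\|^2\le\langle h,u_\varepsilon\rangle-\|u_\varepsilon\|^2\le\tfrac14\|h\|^2 .
$$

Thus $\varepsilon y_\varepsilon\to0$ as $\varepsilon\downarrow0$. The range of $T'$ is polyhedral, hence closed, so $(h,0)\in T'(d)$ for some $d$. Hoffman's lemma, applied to the finitely many convex pieces, allows us to take $\|d\|\le\kappa\|h\|$ with $\kappa$ depending only on $T$.

We have shown that for every $y\in R(w,r)$ and every $h$ there is such a $d$ with $y+td\in R(w+th,r)$ for small $t>0$. Now take $h=w'-w$. The set of $t\in[0,1]$ for which $R(w+th,r)$ meets $y+\kappa t\|h\|\mathbb B$ is compact and contains $0$. By the property just proved, its maximum cannot be smaller than $1$. □

## 3 Relations between calmness and polyhedrality

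### 3.1 Calmness under polyhedrality along a subspace

In this subsection we suppose that, for $(x,y)$ near $(\bar x,\bar y)$ with $y\in\Gamma$,

$$
F(x,y)=(G(x,u),p(x)). \tag{8}
$$

For a set $I$ of row indices of $A$ in (6), let $C_I$ be the convex cone generated by $A_j$, $j\in I$, with $C_\emptyset=\{0\}$.

**Theorem 3.1** *Let $\Gamma$ be polyhedral along $L$ at $\bar y$, let (8) hold, and assume the following.*

1. *There is $\sigma>0$ such that*
$$
\langle F(x,y')-z,\,y'-y\rangle\ge\sigma\|u'-u\|^2 \tag{9}
$$
*whenever $(x,y)\in M(z)$, $y'\in\Gamma$ and $(z,x,y,y')$ is near $(0,\bar x,\bar y,\bar y)$.*

2. *For each $I$ with $0\in p(\bar x)+C_I$, the multifunction $w\mapsto\{x\in\omega\mid w\in p(x)+C_I\}$ is calm at $(0,\bar x)$.*

*Then $M$ is calm at $(0,\bar x,\bar y)$. Assumption 2 holds if $p$ is affine and $\omega$ is polyhedral, or if $p$ is constant.*

*Proof.* The last statement follows from Theorem 2.1 in the first case and is immediate in the second.

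Choose a closed box $Y$ centered at $\bar y$ so small that (6), (8), (9) and a Lipschitz constant $\ell$ of $F$ are valid for states in $Y$ and $(x,z)$ near $(\bar x,0)$. Put $\Gamma_0:=\Gamma\cap Y$. The nonempty sections $\Gamma_0(u):=\{v\mid(u,v)\in\Gamma_0\}$ are polyhedra with a fixed matrix and a right-hand side which is Lipschitz in $u$.

Let $(x,y)\in M(z)$ with $(z,x,y)$ near $(0,\bar x,\bar y)$. We first correct the control. If $I$ is the set of inequalities of (6) active at $y$, then the $v$-part of $z$ belongs to $p(x)+C_I$. There are finitely many cones $C_I$ and they are closed, so $0\in p(\bar x)+C_I$ once $(z,x)$ is close enough to $(0,\bar x)$. Assumption 2 provides $x'\in\omega$ with

$$
\|x'-x\|\le\kappa\|z\|,\qquad-p(x')\in C_I,
$$

where $\kappa$ is independent of $(z,x,y)$. In particular, $v$ minimizes $\langle p(x'),\cdot\rangle$ over $\Gamma_0(u)$.

Next we correct the state. As $\Gamma_0$ is compact and convex, there is $y'=(u',v')\in\Gamma_0$ with

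$$
\langle F(x',y'),\,y''-y'\rangle\ge0\quad\text{for all }y''\in\Gamma_0. \tag{10}
$$

By (8), $v'$ minimizes $\langle p(x'),\cdot\rangle$ over $\Gamma_0(u')$, and (10) remains true if $v'$ is replaced by any other minimizer. The two linear programs over $\Gamma_0(u)$ and $\Gamma_0(u')$ have the same objective. By Theorem 2.2 we may therefore choose $v'$ so that

$$
\|y'-y\|\le\gamma\|u'-u\|,
$$

with $\gamma$ depending only on the description of $\Gamma_0$. Combining (9) with (10) for $y''=y$, we obtain

$$
\sigma\gamma^{-2}\|y'-y\|^2\le\langle F(x,y')-F(x',y')-z,\,y'-y\rangle\le(\ell\kappa+1)\|z\|\,\|y'-y\|.
$$

Hence $\|y'-y\|\le\sigma^{-1}\gamma^2(\ell\kappa+1)\|z\|$. For $(z,x,y)$ close to the reference point this places $y'$ in the interior of $Y$, where $N_{\Gamma_0}=N_\Gamma$. Thus $(x',y')\in M(0)$. □

The growth in (9) may come from $F$ or from the curvature of the constraints.

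**Lemma 3.1** *Under (8), assumption 1 of Theorem 3.1 holds in each of the following cases.*

1. *There is $\sigma>0$ such that, for $x$ near $\bar x$ and $y,y'\in\Gamma$ near $\bar y$,*
$$
\langle G(x,u')-G(x,u),\,u'-u\rangle\ge\sigma\|u'-u\|^2. \tag{11}
$$

2. *$\Gamma=\{y\mid q(y):=Av+\rho(u)\le0\}$ with convex $\rho_j\in\mathscr C^2$, the Slater condition holds, $G\in\mathscr C^1$, and*
$$
\nabla_uG(\bar x,\bar u)+\tfrac12\sum_j\lambda_j\nabla^2\rho_j(\bar u)
$$
*is positive definite for every $\lambda$ with $(\bar x,\bar y,\lambda)\in\tilde M(0,0)$.*

*Proof.* The left-hand side of (9) equals

$$
\langle G(x,u')-G(x,u),u'-u\rangle+\langle F(x,y)-z,y'-y\rangle .
$$

The second term is nonnegative, which settles case 1. In case 2 we have $z-F(x,y)=\nabla q(y)^\top\lambda$ for a multiplier $\lambda\ge0$. Since $\lambda_jq_j(y)=0\ge\lambda_jq_j(y')$, the second term is at least

$$
\sum_j\lambda_j\big[\rho_j(u')-\rho_j(u)-\langle\nabla\rho_j(u),u'-u\rangle\big].
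$$

By the Slater condition, these multipliers stay bounded as $(z,x,y)\to(0,\bar x,\bar y)$, and they accumulate in the compact multiplier set of $(\bar x,\bar y)$. Taylor's formula now gives (9). □

It is known that $\tilde M$ can fail to be calm at every multiplier although $M$ is calm [1, 4]. This also happens within Theorem 3.1, which therefore cannot be obtained through the enhanced form.

**Example 3.1** Take the constraints $q(y)=(y_1^2-y_2,-y_2)$ of [1, Example 3.1], with $F(x,y)=y-x$, $\omega=\mathbb R^2$, $\bar x=(0,-1)$ and $\bar y=0$. Theorem 3.1 applies with $L=\{0\}$. For any multiplier $\bar\lambda$ put

$$
y=(\varepsilon,0),\qquad\lambda=\bar\lambda+(\varepsilon,\varepsilon),\qquad x=y+\nabla q(y)^\top\lambda .
$$

This triple belongs to $\tilde M(0,(-\varepsilon^2,0))$. Every point of $\tilde M(0,0)$ has a vanishing multiplier component or has state $0$, so it lies at distance at least $\varepsilon$. Hence $\tilde M$ is not calm at $\bar\lambda$. △

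### 3.2 Polyhedrality as a consequence of calmness

For the converse we let the control range over a subspace $Z\subset\mathbb R^m$. Given a locally Lipschitz mapping $F_0$ with $F_0(\bar y)=0$, define

$$
M_Z(z):=\{(x,y)\mid x\in Z,\ z\in F_0(y)-x+N_\Gamma(y)\}. \tag{12}
$$

We first show that a direction which is flat at $\bar y$ must stay flat nearby.

**Proposition 3.1** *Let $\operatorname{int}\Gamma\ne\emptyset$, $f\in\mathscr C^2$ and $F_0=\nabla f-\nabla f(\bar y)$. Let $d\in\ker\nabla^2f(\bar y)$ be a unit vector and $Z=d^\perp$. If $M_Z$ is calm at $(0,0,\bar y)$, then $\phi:=\langle F_0,d\rangle$ vanishes on $\Gamma$ near $\bar y$.*

*Proof.* For $y\in\Gamma$ we have $(F_0(y)-\phi(y)d,\,y)\in M_Z(\phi(y)d)$. Thus, for $y\in\Gamma$ near $\bar y$, there is $(x',y')\in M_Z(0)$ with $\|y'-y\|\le\kappa|\phi(y)|$. If $y'\in\operatorname{int}\Gamma$, then $F_0(y')=x'\in d^\perp$ and so $\phi(y')=0$.

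Suppose that $\alpha:=|\phi(y)|>0$ along a sequence $y\to\bar y$ in $\Gamma$. Fix a ball $y^0+r\mathbb B\subset\Gamma$ and put

$$
y^1:=y+\frac{3\kappa\alpha}{r}(y^0-y).
$$

Eventually $y^1+3\kappa\alpha\mathbb B\subset\Gamma$ by convexity, and $\|y^1-y\|=O(\alpha)$. Since $\phi\in\mathscr C^1$ and $\nabla\phi(\bar y)=0$, eventually $|\phi(y^1)|\le2\alpha$. The point $y'$ associated with $y^1$ then satisfies $\|y'-y^1\|\le2\kappa\alpha$. It is therefore interior to $\Gamma$, and $\phi(y')=0$. As $\|y'-y\|=O(\alpha)$, we arrive at the contradiction $\alpha=|\phi(y)-\phi(y')|=o(\alpha)$. □

Because normals can be scaled, calmness at one point yields a uniform estimate for all neighboring normal cones.

**Lemma 3.2** *Let $F_0(y)\in Z$ for all $y\in\Gamma$ near $\bar y$, and let $M_Z$ be calm at $(0,0,\bar y)$. Then there are $\kappa_Z\ge1$ and a neighborhood $U_Z$ of $\bar y$ such that*

$$
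\operatorname{dist}(y^*,N_\Gamma(y)\cap Z)\le\kappa_Z\operatorname{dist}(y^*,Z)\quad\text{for all }y\in\Gamma\cap U_Z,\ y^*\in N_\Gamma(y). \tag{13}
$$

*Proof.* Fix $y\in\Gamma$ near $\bar y$ and write $y^*=\nu+e$ with $\nu\in Z$ and $e\in Z^\perp$. For $\tau>0$ we have $(F_0(y)+\tau\nu,\,y)\in M_Z(\tau e)$. For small $\tau$, calmness gives $(x_\tau,y_\tau)\in M_Z(0)$ within distance $\kappa\tau\|e\|$ of this pair. With a Lipschitz constant $\ell$ of $F_0$, it follows that

$$
\nu_\tau:=\frac{x_\tau-F_0(y_\tau)}{\tau}\in N_\Gamma(y_\tau)\cap Z,\qquad\|\nu_\tau-\nu\|\le\kappa(1+\ell)\|e\|.
$$

As $\tau\downarrow0$ we have $y_\tau\to y$, and every cluster point of $\nu_\tau$ belongs to $N_\Gamma(y)\cap Z$. This proves (13) with $\kappa_Z=1+\kappa(1+\ell)$. □

The constants and neighborhoods in Lemma 3.2 may depend on $Z$ in an arbitrary way. The next proof needs no uniformity between them.

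**Proposition 3.2** *Let $F_0(y)\in L^\perp$ for all $y\in\Gamma$ near $\bar y$. Assume that for every $d\in L$ the mapping $M_Z$ with $Z=L^\perp+\mathbb Rd$ is calm at $(0,0,\bar y)$. Then $\Gamma$ is polyhedral along $L$ at $\bar y$.*

*Proof.* We may assume $L\ne\{0\}$. Let $\kappa_d$ and $U_d$ be given by Lemma 3.2 for $Z=L^\perp+\mathbb Rd$. The open balls with unit centers $d\in L$ and radii $1/(4\kappa_d)$ cover the unit sphere of $L$. Select a finite subcover with centers $d_j$, put $U:=U_0\cap\bigcap_jU_{d_j}$, and fix $K>\kappa_0$.

We verify the assumption of Lemma 2.1. Let $y=(u,v)\notin\Gamma$ be near $\bar y$, and let $D$ be the closure of the projection of $\Gamma$ onto $\mathbb R^k$. If $u\notin D$, then $y$ is separated by a vector $(a,0)$. So let $u\in D$, and let $\tilde y$ minimize

$$
K\|\tilde u-u\|+\|\tilde v-v\|
$$

over $\Gamma$. Comparison with $\bar y$ shows that $\tilde y\in U$ when $y$ is close enough to $\bar y$. The optimality condition provides $(u^*,v^*)\in N_\Gamma(\tilde y)$ with $\|u^*\|\le K$, $\|v^*\|\le1$ and

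$$
\langle u^*,u-\tilde u\rangle=K\|u-\tilde u\|,\qquad\langle v^*,v-\tilde v\rangle=\|v-\tilde v\|.
$$

By (13) with $d=0$, there is $(a_0,0)\in N_\Gamma(\tilde y)$ with $\|a_0-u^*\|\le\kappa_0$. Since $u\in D$, we have $\langle a_0,u-\tilde u\rangle\le0$. Hence $K\|u-\tilde u\|\le\kappa_0\|u-\tilde u\|$, and so $\tilde u=u$. Consequently $\tilde v\ne v$ and $v^*=(v-\tilde v)/\|v-\tilde v\|$.

Choose $j$ with $\|v^*-d_j\|<1/(4\kappa_{d_j})\le\frac14$. By (13) with $d=d_j$, some $(a,td_j)\in N_\Gamma(\tilde y)$ lies within distance $\frac14$ of $(u^*,v^*)$. Then $|t-1|\le\frac12$, so $(a/t,d_j)\in N_\Gamma(\tilde y)$ and $\|a/t\|\le2K+1$. This vector strictly separates $y$ from $\Gamma$, because

$$
\langle(a/t,d_j),\,y-\tilde y\rangle=\langle d_j,v^*\rangle\,\|v-\tilde v\|>0.
$$

Lemma 2.1 completes the proof. □

### 3.3 Calmness of monotone polyhedral equilibria

In (8) the second block of $F$ does not depend on the state. This excludes the skew-symmetric couplings found in games and KKT systems. For polyhedral data they can be admitted.

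**Theorem 3.2** *Let $P:\mathbb R^m\rightrightarrows\mathbb R^m$ be maximal monotone and polyhedral, let $\omega$ be polyhedral and $p$ affine, and put*

$$
M_P(z):=\{(x,y)\mid x\in\omega,\ z\in(G(x,u),p(x))+P(y)\}.
$$

*Let $(\bar x,\bar y)\in M_P(0)$. If $G$ is Lipschitz and satisfies (11) on a neighborhood of $(\bar x,\bar u)$, then $M_P$ is calm at $(0,\bar x,\bar y)$.*

*Proof.* Multiply the inclusion by $\sigma/\ell^2$, where $\ell$ is a Lipschitz constant of $G$. After this scaling, $u\mapsto u-G(x,u)$ has a Lipschitz constant $\theta<1$ on a ball $\bar u+2\delta\mathbb B$, uniformly for $x$ near $\bar x$.

With $R$ from Lemma 2.2, define

$$
\hat M(z_2):=\{(x,w,y)\mid x\in\omega,\ y\in R(w,z_2-p(x))\}.
$$

Here the nonlinear term has been replaced by a free variable, so $\hat M$ is polyhedral. Let $(x,y)\in M_P(z)$, where $z=(z_1,z_2)$ and $(z,x,y)$ is near $(0,\bar x,\bar y)$. For $w:=u-G(x,u)+z_1$ we have $(x,w,y)\in\hat M(z_2)$. Theorem 2.1, applied at the point $(\bar x,\bar u-G(\bar x,\bar u),\bar y)$ of $\hat M(0)$, yields $(x',w',y')\in\hat M(0)$ at distance $O(\|z\|)$ from $(x,w,y)$. Here and below the constants are independent of $(z,x,y)$.

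Put $r:=-p(x')$. Since $R(w',r)\ne\emptyset$, Lemma 2.2 shows that $R(\xi,r)\neq\emptyset$ for all $\xi\in\mathbb R^k$. It also shows that the elements of $R(\xi,r)$ have a common $u$-part $J(\xi)$, and that $J$ is nonexpansive. As $J(w')=u'$ is near $\bar u$, the mapping

$$
\Phi(\xi):=J(\xi)-G(x',J(\xi))
$$

has Lipschitz constant $\theta$ on $w'+\delta\mathbb B$. Moreover,

$$
\|\Phi(w')-w'\|=\|u'-G(x',u')-w'\|=O(\|z\|).
$$

For small $z$, the contraction principle gives a fixed point $w''$ of $\Phi$ with $\|w''-w'\|=O(\|z\|)$. By Lemma 2.2 there is $y''\in R(w'',r)$ with $\|y''-y'\|=O(\|z\|)$. The fixed point equation reads $w''-u''=-G(x',u'')$, and therefore $(x',y'')\in M_P(0)$. □

The curved sets of Theorem 3.1 and the couplings of Theorem 3.2 cannot in general be allowed together.

**Example 3.2** Let $\Gamma=\{(u_1,u_2,v)\mid u_2\ge u_1^2\}$, $\omega=\mathbb R^2$ and

$$
F(x,y)=(u_1-x_1,\ u_2-x_2-v,\ u_2).
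$$

Every point of $M(0)$ has $u_2=0$ and thus $u=0$. The point $x=u=(\varepsilon,\varepsilon^2)$, $v=0$ belongs to $M(0,0,\varepsilon^2)$. Hence $M$ is not calm at the origin. △

## 4 Main results

We can now characterize automatic calmness.

**Theorem 4.1** *Let $f$ be convex and twice continuously differentiable, let $\Gamma$ be closed and convex with nonempty interior, and let $\bar y\in\Gamma$. Put $L:=\ker\nabla^2f(\bar y)$. The following statements are equivalent.*

1. *The pair $(f,\Gamma)$ is automatically calm at $\bar y$.*
2. *The partial gradient $\nabla_vf$ is constant on $\Gamma$ near $\bar y$, and $\Gamma$ is polyhedral along $L$ at $\bar y$.*
3. *For every $F$ of the form (5), every polyhedral $\omega$ and every $\bar x$ with $(\bar x,\bar y)\in M(0)$, the mapping $M$ is calm at $(0,\bar x,\bar y)$.*

*If they hold, then for $F$ and $\omega$ as in statement 3 and $\varphi\in\mathscr C^1$, every local solution $(\bar x,\bar y)$ of (1) satisfies (4).*

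Some comments precede the proof. The assumption on the interior is only a normalization. Without it, one restricts $f$ to the affine hull of $\Gamma$, since the orthogonal components of $F$ and $z$ are absorbed by $N_\Gamma$. Statement 2 involves neither the leader's data nor any multiplier, and for smooth constraints it can be tested by Proposition 2.1.

If statement 2 fails, the proof produces a non-calm problem in which $F(\bar x,\bar y)=0$. For other prices the curvature of $\Gamma$ may still ensure calmness, as in Section 5.1. Note also that the equivalence concerns calmness. We do not claim that (4) must fail when statement 2 does.

*Proof of Theorem 4.1.* Statement 3 clearly implies statement 1.

Assume statement 1 and put $F_0:=\nabla f-\nabla f(\bar y)$. For a subspace $Z$, let $-B$ be the orthogonal projector onto $Z$, and take $c=-\nabla f(\bar y)$ and $\bar x=0$. Then $M(z)=M_Z(z)+(Z^\perp\times\{0\})$, so every $M_Z$ is calm at $(0,0,\bar y)$. Proposition 3.1, applied to an orthonormal basis of $L$, shows that $F_0(y)\in L^\perp$ for $y\in\Gamma$ near $\bar y$. This is the first part of statement 2. The second part follows from Proposition 3.2.

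Assume statement 2 and let $Y$ be a small box centered at $\bar y$. The derivative of $\nabla_vf$ vanishes on the interior of $\Gamma\cap Y$, and hence on all of this convex set. On $\Gamma\cap Y$ we thus have

$$
\nabla^2f=\begin{pmatrix}\nabla^2_{uu}f&0\\0&0\end{pmatrix}.
$$

By the definition of $L$, the block $\nabla^2_{uu}f$ is uniformly positive definite for small $Y$. Integration along segments in $\Gamma\cap Y$ shows that $\nabla_uf$ does not depend on $v$ there and is strongly monotone in $u$. Hence (5) has the form (8) with an affine $p$, and (11) holds. Theorem 3.1 and Lemma 3.1 give statement 3.

The last assertion follows from Theorem 2.3. □

For polyhedral constraints we obtain calmness of both forms, together with explicit conditions. Consider

$$
F(x,y)=E^\top G(x,Ey)+Qy+Bx+c,\qquad\Gamma(x)=\{y\mid Ay\le b+Cx\}. \tag{14}
$$

The matrix $Q$ is positive semidefinite but need not be symmetric. The matrices $E$, $A$, $B$ and $C$ are arbitrary. In (1) and (2) we replace $\Gamma$ by $\Gamma(x)$, and in (3) we take $q=Ay-b-Cx$ with $A$ in place of $\nabla q$.

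**Theorem 4.2** *In the setting (14), let $\omega$ be polyhedral and $(\bar x,\bar y)\in M(0)$. Assume that near $(\bar x,E\bar y)$ the mapping $G$ is Lipschitz and strongly monotone in its second argument, uniformly in $x$. Then the following hold.*

1. *$\tilde M$ is calm at $(0,0,\bar x,\bar y,\bar\lambda)$ for every multiplier $\bar\lambda$, and $M$ is calm at $(0,\bar x,\bar y)$.*

2. *If $\varphi,G\in\mathscr C^1$ and $(\bar x,\bar y)$ solves (1) locally, then for every multiplier $\bar\lambda$ there are $\eta$ and $\mu$ such that, with $\bar q:=A\bar y-b-C\bar x$,*
$$
\begin{aligned}
&0\in\nabla_x\varphi(\bar x,\bar y)+\nabla_xF(\bar x,\bar y)^\top\eta+C^\top\mu+N_\omega(\bar x),\\
&0=\nabla_y\varphi(\bar x,\bar y)+\nabla_yF(\bar x,\bar y)^\top\eta-A^\top\mu,\\
&A_i\eta=0&&\text{if }\bar\lambda_i>0,\\
&\mu_i=0&&\text{if }\bar q_i<0,\\
&\mu_i\,A_i\eta=0\quad\text{or}\quad\mu_i<0<A_i\eta&&\text{if }\bar\lambda_i=\bar q_i=0.
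\end{aligned}
$$

*Proof.* Take $L=\ker E$. Since $E$ is injective on $L^\perp$, we have $E^\top G(x,Ey)=(\tilde G(x,u),0)$ with $\tilde G$ strongly monotone in $u$. The operator

$$
P(y,\lambda):=(Qy+A^\top\lambda,\,-Ay)+N_{\mathbb R^m\times\mathbb R^s_+}(y,\lambda)
$$

is polyhedral and maximal monotone. Apply Theorem 3.2 with $(v,\lambda)$ in the role of $v$. The $u$-part of $(Bx+c,\,b+Cx)$ is added to $\tilde G$, and the rest forms $p$. This gives the calmness of $\tilde M$.

To pass to $M$ we adapt the argument of [1, Proposition 3.1]. Suppose that $(x_j,y_j)\in M(z_j)$, $(z_j,x_j,y_j)\to(0,\bar x,\bar y)$ and $\operatorname{dist}((x_j,y_j),M(0))>j\|z_j\|$. By Carathéodory's theorem there are $\lambda^j$, supported on linearly independent rows of $A$, with $(x_j,y_j,\lambda^j)\in\tilde M(z_j,0)$. These vectors are bounded, so a subsequence converges to a multiplier of $(\bar x,\bar y)$. Since $M(0)$ is the projection of $\tilde M(0,0)$, this contradicts the calmness of $\tilde M$.

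Under the assumptions of statement 2, each $(\bar x,\bar y,\bar\lambda)$ solves the enhanced problem locally. Apply Theorem 2.3 to that problem. The last three lines express the inclusion $0\in A\eta+D^*N_{\mathbb R^s_+}(\bar\lambda,\bar q)(\mu)$. □

## 5 Applications to structured equilibria

### 5.1 Electricity spot markets with transmission losses

We consider a dispatch problem of the type studied in [2, 6]. Unit $j$ produces $g_j$ and bids the cost $\alpha_jg_j+\beta_jg_j^2$. Line $e$ carries the flow $t_e$ and loses $r_et_e^2$, where $r_e\ge0$, with half of the loss charged to each end node. Given the incidence matrix $\Theta$ and the demands $\delta_i$, the system operator solves

$$
\begin{aligned}
\underset{g,t}{\text{minimize}}\quad&\sum_j(\alpha_jg_j+\beta_jg_j^2)\\
\text{subject to}\quad&\delta_i+\tfrac12\sum_{e\text{ at }i}r_et_e^2\le\sum_{j\text{ at }i}g_j+(\Theta t)_i\quad\text{for all nodes }i,\\
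&0\le g\le g^{\max},\qquad-t^{\max}\le t\le t^{\max}.
\end{aligned} \tag{15}
$$

The multipliers $\lambda_i$ of the node constraints are the nodal prices. A producer controls some of the coefficients $\alpha_j$ and $\beta_j$ within a polyhedral set $\omega$, which may include bid caps. We assume that each $\beta_j$ is either fixed at zero or positive at the reference point.

**Theorem 5.1** *Consider the producer's MPEC with lower level (15) at a feasible point $(\bar x,\bar y)$. Then $M$ is calm at $(0,\bar x,\bar y)$ in each of the following cases.*

1. *There are no losses.*
2. *The constraints of (15) satisfy the Slater condition and, for every multiplier, each line with $r_e>0$ has a positive nodal price at one of its ends.*

*In either case, (4) holds if $\varphi\in\mathscr C^1$ and $(\bar x,\bar y)$ is a local solution.*

*Proof.* Let $u$ consist of the $g_j$ with $\beta_j>0$ and the $t_e$ with $r_e>0$, and let $v$ contain the remaining variables. The feasible set has the form (6), and (8) holds with an affine $p$. Without losses, (11) holds. In case 2, the matrix in Lemma 3.1 is diagonal with entries $2\beta_j$ and $\frac12r_e(\lambda_i+\lambda_{i'})$, where $i$ and $i'$ are the ends of $e$. It is therefore positive definite. Theorems 3.1 and 2.3 give the assertions. □

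By the KKT conditions, the nodal price is positive wherever a unit is running with a positive marginal bid. Neither the dispatch nor the prices need to be unique, and the active gradients may be linearly dependent.

### 5.2 Tolls and regularization weights

In a traffic equilibrium, let $y$ be the vector of path flows and $Ey$ the vector of link flows. Suppose that the link costs $G(x,\cdot)$ have a positive definite, possibly asymmetric, Jacobian at the reference point, with $G\in\mathscr C^1$. Theorem 4.2 then covers nonlinear design parameters in $G$, path tolls $Bx$ and demands depending affinely on $x$, for any polyhedral set of controls.

The same theorem applies to the choice of weights $x\ge0$ in the lower-level problem

$$
\underset{y}{\text{minimize}}\quad h(Ey)+\sum_jx_j\psi_j(y).
$$

Here the $\psi_j$ are finite convex piecewise linear functions, and $h\in\mathscr C^2$ has a positive definite Hessian, as for the logistic loss. Introducing variables $t_j\ge\psi_j(y)$ with costs $x_j$ brings the problem into the form (14). Thus, for a $\mathscr C^1$ upper-level objective and a polyhedral set of weights, every local solution of the resulting MPEC satisfies the conditions of Theorem 4.2, regardless of the rank of $E$.

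## References

[1] Adam, L., Henrion, R., Outrata, J.: On M-stationarity conditions in MPECs and the associated qualification conditions. WIAS Preprint 2215 (2016). Revised version: Math. Program. **168**, 229–259 (2018). Statement numbers refer to the preprint.

[2] Aussel, D., Correa, R., Marechal, M.: Electricity spot market with transmission losses. J. Ind. Manag. Optim. **9**, 275–290 (2013)

[3] Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer (2003)

[4] Gfrerer, H., Ye, J.J.: New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis. SIAM J. Optim. **27**(2), 842–865 (2017)

[5] Gfrerer, H., Ye, J.J.: New sharp necessary optimality conditions for mathematical programs with equilibrium constraints. Set-Valued Var. Anal. **28**, 395–426 (2020)

[6] Henrion, R., Outrata, J., Surowiec, T.: Analysis of M-stationary points to an EPEC modeling oligopolistic competition in an electricity spot market. ESAIM Control Optim. Calc. Var. **18**(2), 295–317 (2012)

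[7] Luo, Z.-Q., Tseng, P.: On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J. Control Optim. **30**(2), 408–425 (1992)

[8] Mangasarian, O.L., Shiau, T.-H.: Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems. SIAM J. Control Optim. **25**(3), 583–595 (1987)

[9] Robinson, S.M.: Some continuity properties of polyhedral multifunctions. Math. Program. Stud. **14**, 206–214 (1981)

[10] Robinson, S.M.: Solution continuity in monotone affine variational inequalities. SIAM J. Optim. **18**(3), 1046–1060 (2007)

[11] Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)

[12] Schrijver, A.: Theory of Linear and Integer Programming. Wiley (1986)

[13] Ye, J.J.: Constraint qualifications and optimality conditions in bilevel optimization. arXiv:1910.04072 (2019)

[14] Ye, J.J., Ye, X.Y.: Necessary optimality conditions for optimization problems with variational inequality constraints. Math. Oper. Res. **22**(4), 977–997 (1997)

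[15] Zhou, Z., So, A.M.-C.: A unified approach to error bounds for structured convex optimization problems. Math. Program. **165**, 689–728 (2017)
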